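# Self-regularization of matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized gradient descent on an over-parametrized factorization $W=UV^\top$. For every smooth convex objective, we show that the iterates approximately minimize a nuclear-norm regularized objective, with an error that depends only logarithmically on the dimension. This inequality is sharp up to logarithms. It implies that early stopping learns nuclear-norm balls at the rate $n^{-1/4}$, up to factors $\log(dn)$, under every distribution of bounded measurements. No commutativity, restricted isometry, incoherence or low rank is assumed. For the symmetric factorization $W=UU^\top$ we prove the opposite. There are noiseless least squares problems with a rank-two target on which gradient flow has risk at least $(\log n)^{-42}$, for all initialization scales and all stopping times.

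## 1. Introduction

Suppose that labels are to be predicted from matrix-valued inputs by a rule $A\mapsto\langle A,W\rangle$. The standard way to control the complexity of such a rule is to solve
$$
W_{D,\lambda}\in\operatorname*{argmin}_W\ \bigl(\lambda\|W\|_*+\mathcal R_{L,D}(W)\bigr),
$$
where $\|\cdot\|_*$ is the nuclear norm and $\mathcal R_{L,D}$ is the empirical risk on $n$ examples. For inputs of bounded operator norm, this method competes with the unit ball of $\|\cdot\|_*$ at the rate $\sqrt{\log d/n}$, whatever the distribution.

Alternatively, one can drop the penalty, write $W=UV^\top$ or $W=UU^\top$, and run gradient descent on the factors from a small initialization. This is the basic model of implicit regularization in neural networks. Gunasekar et al. [9] conjectured that it finds the interpolant of minimal nuclear norm, and proved this for commuting measurements. The conjecture was questioned in [2] and refuted in [12]; see also [16]. The generalization guarantees known to us all require special measurements, such as commuting or nearly isometric ones.

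Schölpple, Liu and Steinwart [17] recently observed that statistical guarantees need much less than exact norm minimization. Apart from technical conditions, they call a method *self-regularized* if the norm of each iterate is bounded by a multiple of the norm of any comparator that fits equally well. They verify this for algorithms acting on convex objectives. Their viewpoint suggests asking whether an inequality of this kind survives the non-convex factorization, for arbitrary measurements. We find that the answer depends on the factorization.

First, for $W=UV^\top$ and every convex $M$-smooth objective $\mathcal R\ge0$, we show
$$
\|W_t\|_*\ \lesssim\ 1+\|W\|_*+\frac{M\|W\|_*^3}{\mathcal R(W_t)-\mathcal R(W)}
\qquad\text{whenever }\mathcal R(W)<\mathcal R(W_t),\tag{1}
$$
up to logarithmic factors; see Theorem 1 and Corollary 2. Theorem 3 shows that the last term is necessary. Theorem 4 then gives a distribution-free oracle inequality for plain gradient descent, with an explicit stopping time and polynomially many steps.

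Second, for $W=UU^\top$ no such guarantee exists. By Theorem 5, reaching excess risk $\varepsilon$ can require $\exp(\varepsilon^{-1/42})$ examples, even if an oracle tunes the initialization scale and the stopping time. The worst-case sample complexities of the two factorizations therefore differ exponentially.

Section 2 fixes notation. Section 3 contains the deterministic results, and Section 4 the statistical results and a comparison with earlier work. All proofs are in Section 5.

## 2. Preliminaries

**Matrices.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\langle A,W\rangle=\operatorname{tr}(A^\top W)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Objectives.** A differentiable $\mathcal R:\mathbb R^{d_1\times d_2}\to[0,\infty)$ is *$M$-smooth* if $\|\nabla\mathcal R(W)-\nabla\mathcal R(W')\|\le M\|W-W'\|_*$ for all $W,W'$. If $\mathcal R$ is also convex, then by [13, Theorem 2.1.5]
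$$
\|\nabla \mathcal R(W)\|^2\le 2M\mathcal R(W),\qquad
\|\nabla\mathcal R(W)-\nabla\mathcal R(W')\|^2\le M\langle\nabla\mathcal R(W)-\nabla\mathcal R(W'),W-W'\rangle .\tag{2}
$$

**Risks.** For a loss $L$ and a distribution $\mathrm P$ of pairs $(A,y)$, put $\mathcal R_{L,\mathrm P}(W)=\mathbb E\,L(y,\langle A,W\rangle)$. The empirical risk $\mathcal R_{L,D}$ is the same average over a sample $D\sim\mathrm P^n$.

**Asymmetric factorization.** Let $d=d_1+d_2$, and stack the factors as $Z=\binom UV\in\mathbb R^{d\times p}$. *Gradient descent* with step size $\eta$ is
$$
U_{k+1}=U_k-\eta\nabla\mathcal R(W_k)V_k,\qquad V_{k+1}=V_k-\eta\nabla\mathcal R(W_k)^\top U_k,\qquad W_k=U_kV_k^\top.\tag{3}
$$
*Gradient flow* is its limit as $\eta\to0$. We assume throughout that
$$
\alpha:=\lambda_{\min}(Z_0Z_0^\top)>0 .
$$
For example, let $p\ge4d$ and let $Z_0$ have independent $N(0,1/(2dp))$ entries. Then $|Z_0|\le1$ and $\alpha\ge1/(32d)$ with probability at least $1-2e^{-cp}$.

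**Symmetric factorization.** For an objective on symmetric $d\times d$ matrices and $W=UU^\top$, gradient flow is, after a linear change of time,
$$
\dot U=GU,\qquad \dot W=GW+WG,\qquad G=-\nabla\mathcal R(W).\tag{4}
$$
We say that its initialization has *scale* $\alpha$ if all $2\times2$ principal submatrices of $W_0$ have their eigenvalues in $[\alpha,1.01\alpha]$. This includes $W_0=\alpha I$. With high probability, it also includes Gaussian initializations of any variance and any width $p\ge C\log d$.

**Maximal functions.** For $a_0,\dots,a_{N-1}\ge0$ put $a_j^*=\max_{1\le h\le N-j}h^{-1}\sum_{k=j}^{j+h-1}a_k$. The one-sided Hardy–Littlewood inequality states that $\#\{j\ge i:a_j^*>\lambda\}\le\lambda^{-1}\sum_{k\ge i}a_k$. Integrating in $\lambda$ gives Kolmogorov's inequality
$$
\sum_{j\in I}(a_j^*)^{1/3}\le\frac32(\#I)^{2/3}\Bigl(\sum_{k\ge i}a_k\Bigr)^{1/3},\qquad I\subset\{i,\dots,N-1\}.\tag{5}
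$$

## 3. Self-Regularization: The Inequality and Its Sharpness

Our main result says that gradient descent at time $T$ approximately solves the regularized problem with $\lambda=1/(2T)$.

**Theorem 1.** *Let $\mathcal R\ge0$ be convex and $M$-smooth. For $T>0$ put*
$$
X=2|Z_0|^2+4T\mathcal R(W_0),\qquad \ell=\log(2X/\alpha).
$$
*Let $\eta\le\frac1{10}\min\{\alpha/\mathcal R(W_0),\,1/(MX)\}$ be such that $N=T/\eta$ is an even integer. Then the iteration (3) satisfies, for all $W\in\mathbb R^{d_1\times d_2}$,*
$$
\mathcal R(W_N)+\frac{\|W_N\|_*}{2T}\ \le\ \mathcal R(W)+\frac{|Z_0|^2+6\ell\|W\|_*}{T}+300\,\ell\sqrt{\frac{M\|W\|_*^3}{T}} .\tag{6}
$$
*The same inequality holds for gradient flow at time $T$.*

In particular, (6) is a global convergence rate for a non-convex problem. The iteration is not perturbed by noise, $\mathcal R$ need not have a minimizer, and the dimension enters only through $\log(1/\alpha)$. Multiplying (6) by $2T$ and applying Young's inequality gives the precise form of (1).

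**Corollary 2.** *In the situation of Theorem 1, every $W$ with $\varepsilon:=\mathcal R(W_N)-\mathcal R(W)>0$ satisfies*
$$
\|W_N\|_*\le 2|Z_0|^2+12\ell\|W\|_*+C\ell^2\,\frac{M\|W\|_*^3}{\varepsilon}.
$$

The self-regularization proofs in [17] rest on Fejér monotonicity, which is not available here. We combine three other facts.

1. The quantity $U^\top U-V^\top V$ is almost conserved, cf. [6]. Hence no singular value of $Z_k$ becomes very small.
2. By convexity, the gradient can change quickly only while the objective decreases. This holds however large the iterates are.
3. A large gradient that changes slowly expands some direction exponentially, which the first fact forbids. Here we use a discrete form of the log-convexity argument of Agmon and Nirenberg [1].

The next result shows that both the rate $T^{-1/2}$ and the factor $1/\varepsilon$ are optimal up to logarithms.

**Theorem 3.** *For arbitrarily large $T$ there exist $d_1,d_2$, a convex $1$-smooth $\mathcal R\ge0$ with $\mathcal R(0)\le1$, a number $\alpha\in[T^{-2},1/d]$, and $W^\circ$ with $\|W^\circ\|_*\le1$, such that asymmetric gradient flow with $Z_0Z_0^\top=\alpha I$ satisfies*
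$$
\mathcal R(W_T)-\mathcal R(W^\circ)\ge\frac{c}{\sqrt{T\log T}},\qquad \|W_T\|_*\ge\frac{c\sqrt T}{(\log T)^{5/2}} .
$$

## 4. Statistical Analysis: An Oracle Inequality and a Lower Bound

As in [17], we use approximate regularized risk minimization to pass to risk bounds.

**Assumption (L).** The loss $L(y,\cdot)\ge0$ is convex, has a $1$-Lipschitz derivative, and satisfies $L(y,0)\le1$. Performance is measured by a loss $0\le\bar L\le L$ that is $2$-Lipschitz in its second argument. Moreover, $\|A\|\le1$ almost surely.

For the logistic loss one may take $\bar L=L$. For $L(y,t)=\frac12(y-t)^2$ with $|y|\le1$, one may take for $\bar L$ the loss of the prediction clipped to $[-1,1]$.

**Theorem 4.** *Assume (L), and let $n\ge2$, $\tau\ge1$, $|Z_0|\le1$ and $\alpha\ge(dn)^{-2}$. Run (3) on $\mathcal R_{L,D}$ for an even number $N=T/\eta$ of steps, where*
$$
1\le T\le c\sqrt{\frac{n}{\log(dn)+\tau}},\qquad \eta\le c\min\{\alpha,1/T\}.
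$$
*Then for every $W$, with probability at least $1-2e^{-\tau}$,*
$$
\mathcal R_{\bar L,\mathrm P}(W_N)\le\mathcal R_{L,\mathrm P}(W)+C\log(dn)\left(\frac{(1+\|W\|_*)^2}{T}+\sqrt{\frac{\|W\|_*^3}{T}}\right).
$$

The largest admissible $T$ depends on neither $\mathrm P$ nor $W$. For this $T$ and fixed $\tau$, the excess risk over the nuclear-norm unit ball is
$$
O\bigl(n^{-1/4}\log^{5/4}(dn)\bigr).
$$
With the Gaussian initialization of Section 2, this takes $O(n+d\sqrt n)$ steps. Thus $\operatorname{polylog}(d)$ examples suffice for any fixed accuracy. By contrast, rotation invariant methods, such as gradient descent on $W$ itself, need $\Omega(d)$ examples in the worst case [14].

The proof of Theorem 1 uses the asymmetry in an essential way only once, to keep the singular values of $Z_k$ away from zero. Without this property the conclusion fails.

**Theorem 5.** *Let $L$ be the least squares loss. For every sufficiently large $n$ there exist $d\le3n^3$, a matrix $W^*\succeq0$ of rank two with $\|W^*\|_*\le1$, and a distribution $\mathrm P$ with symmetric inputs $\|A\|\le1$ and labels $y=\langle A,W^*\rangle$, for which the following holds with probability at least $1-1/n$. For all $\alpha>0$ and all initializations of scale $\alpha$, the flow (4) on $\mathcal R_{L,D}$ satisfies:*

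*a) $\mathcal R_{L,\mathrm P}(W_t)\ge(\log n)^{-42}$ for all $t\ge0$, also after clipping.*

*b) If $\alpha\le(\log n)^{-12}$, then $\mathcal R_{L,D}(W_t)\to0$ and $\liminf_{t\to\infty}\|W_t\|_*\ge n(\log n)^{-12}$.*

By b), the flow does fit the data. It does so with a norm almost $n$ times larger than necessary. Theorem 4 applies to the same distribution, so replacing $UU^\top$ by $UV^\top$ lowers the risk to $O(n^{-1/4}\log^{5/4}n)$.

We now compare these results with earlier work. For commuting measurements and isotropic initialization, the factorized flow is a mirror flow [9, 11], and convex arguments apply. For non-commuting measurements, recovery of a low-rank target has been proved under restricted isometry conditions, both in the symmetric [10, 19] and in the asymmetric model [18]. These results give stronger conclusions than Theorem 4 under much stronger assumptions. We know of no earlier guarantee with logarithmic dependence on $d$ that holds for all distributions.

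Inequality (6) is a non-convex counterpart of the basic inequalities in [15]. The exponent $1/4$ also occurs in the analysis of early-stopped boosting in [21].

The counterexample of [12] concerns the limit $\alpha\to0$, and that of [16] uses factors of width less than $d_1+d_2$. In both, the flow prefers low rank to small norm, which may well be harmless for learning. In Theorem 5 the target has both low rank and small norm, and learning fails at every scale and every time. The proof leads the flow past a chain of saddle points with geometrically growing escape times. Such a chain was built in [7] for a specially designed non-convex function.

| Reference | Method | Measurements | Conclusion |
|---|---|---|---|
| [9] | $UU^\top$, $\alpha\to0$ | commuting | minimal nuclear norm |
| [10, 18, 19] | $UU^\top$ or $UV^\top$ | restricted isometry | low-rank recovery |
| [12] | $UU^\top$, $\alpha\to0$ | an example | nuclear norm not minimal |
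| Theorem 4 | $UV^\top$ | arbitrary | excess risk $\tilde O(n^{-1/4})$ |
| Theorem 5 | $UU^\top$, all $\alpha$ and $t$ | worst case | excess risk $\ge(\log n)^{-42}$ |

Two questions remain open. The objective in Theorem 3 is not constructed as an empirical risk, so the rate $n^{-1/4}$ may be improvable for particular losses. Also, the measurements in Theorem 5 are block diagonal, and our proof does not cover generic perturbations of them.

## 5. Proofs

### 5.1. Proofs for Section 3 – Theorem 1

For $G\in\mathbb R^{d_1\times d_2}$ let $\hat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, and let $\Sigma=\operatorname{diag}(I_{d_1},-I_{d_2})$. Then $\hat G\Sigma=-\Sigma\hat G$, the largest eigenvalue of $\hat G$ is $\|G\|$, and $\langle G,UV^\top\rangle=\frac12\langle Z,\hat GZ\rangle$. Put
$$
R_k=\mathcal R(W_k),\quad G_k=-\nabla\mathcal R(W_k),\quad \rho_k=\|G_k\|,\quad\Gamma_k=\|G_{k+1}-G_k\|,\quad Y_k=\hat G_kZ_k .
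$$
Thus $Z_{k+1}=Z_k+\eta Y_k$. With $\bar Z_k=(Z_k+Z_{k+1})/2$ we have
$$
\langle G,W_{k+1}-W_k\rangle=\eta\langle Y_k,\hat G\bar Z_k\rangle\qquad\text{for all }G.\tag{7}
$$
In particular, $\|W_{k+1}-W_k\|_*\le\eta|Y_k||\bar Z_k|$. Since $X\ge2d\alpha\ge4\alpha$, we also have $\ell\ge2$.

**Step 1: A priori bounds.** We claim that, up to step $N$,
$$
|Z_k|^2\le X,\qquad \eta\rho_k\le\tfrac1{10},\qquad R_{k+1}\le R_k-\tfrac\eta2|Y_k|^2.\tag{8}
$$
Suppose that $|Z_k|^2\le X$ and that the descent inequality holds before step $k$. By (2) and the choice of $\eta$,
$$
\eta\rho_k\le\eta\sqrt{2MR_0}\le\tfrac1{10}\sqrt{2\alpha/X}\le\tfrac1{10}.
$$
Hence $|\bar Z_k|\le1.05\sqrt X$. Smoothness and (7) give
$$
R_{k+1}\le R_k-\eta|Y_k|^2\bigl(1-\tfrac12\eta\rho_k-\tfrac12\eta M|\bar Z_k|^2\bigr)\le R_k-\tfrac\eta2|Y_k|^2.
$$
If $k<N$, then $|Z_{k+1}-Z_0|^2\le T\sum_{j\le k}\eta|Y_j|^2\le2TR_0$, and so $|Z_{k+1}|^2\le X$. This proves (8) by induction. It follows that $|\bar Z_k|^2\le X$ and $\Gamma_k\le\eta MX\rho_k\le\rho_k/10$ for $k<N$.

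**Step 2: No direction expands much.** Since $\hat G_k$ anticommutes with $\Sigma$,
$$
Z_{k+1}^\top\Sigma Z_{k+1}=Z_k^\top\Sigma Z_k+\eta^2Y_k^\top\Sigma Y_k .
$$
The accumulated change has norm at most $\eta^2\sum_k|Y_k|^2\le2\eta R_0\le\alpha/2$. The $d$-th singular value of $Z_0^\top\Sigma Z_0$ is at least $\alpha$. Therefore
$$
\alpha/2\le\sigma_d(Z_k^\top\Sigma Z_k)\le\sqrt X\,\sigma_d(Z_k).
$$
For $j<k\le N$, the matrix $\Phi_{k,j}=(I+\eta\hat G_{k-1})\cdots(I+\eta\hat G_j)$ maps $Z_j$ to $Z_k$. Hence
$$
\|\Phi_{k,j}\|\le\|Z_k\|/\sigma_d(Z_j)\le2X/\alpha=e^\ell.\tag{9}
$$

**Step 3: The gradient varies slowly.** We have
$$
Y_{k+1}-Y_k=(\hat G_{k+1}-\hat G_k)\bar Z_k+\tfrac\eta2(\hat G_{k+1}+\hat G_k)Y_k .
$$
By (7) and (2), the inner product of the first summand with $Y_k$ is at most $-\Gamma_k^2/(\eta M)$. The second summand has norm at most $1.05\,\eta\rho_k|Y_k|$. Consequently,
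$$
|Y_{k+1}|^2-|Y_k|^2\le-\frac{2\Gamma_k^2}{\eta M}+2.1\,\eta\rho_k|Y_k|^2+2X\Gamma_k^2+2(1.05\,\eta\rho_k)^2|Y_k|^2 .
$$
Using $\eta MX\le\frac1{10}$ and $\eta\rho_k\le\frac1{10}$, we obtain
$$
\frac{\Gamma_k^2}{\eta M}\le|Y_k|^2-|Y_{k+1}|^2+3\eta\rho_k|Y_k|^2.\tag{10}
$$

**Step 4: A pointwise bound on the gradient.** Let $a_k=|Y_k|^2$. We show that
$$
\rho_j\le\frac{6\ell}{T}+\bigl(168\,M\ell^2a_j^*\bigr)^{1/3},\qquad j\le N/2.\tag{11}
$$
Assume $\rho_j>0$. Let $h\le N-j$ be the smallest positive integer with $\sum_{k=j}^{j+h-1}\Gamma_k>\rho_j/2$. If there is none, let $h=N-j$. In both cases $\rho_k\le\frac32\rho_j$ for $j\le k<j+h$.

Let $u_j$ be an eigenvector of $\hat G_j$ for the eigenvalue $\rho_j$, and put
$$
u_{k+1}=(I+\eta\hat G_k)u_k,\qquad v_k=\langle u_k,\hat G_ku_k\rangle/|u_k|^2.
$$
The functions $\lambda$ and $(1+\eta\lambda)^2$ both increase on the spectrum of $\hat G_k$. Chebyshev's association inequality therefore shows that the Rayleigh quotient of $\hat G_k$ at $u_{k+1}$ is at least $v_k$. Hence $v_{k+1}\ge v_k-\Gamma_k$, and so $v_k\ge\rho_j/2$ for $j\le k<j+h$. For these $k$,
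$$
|u_{k+1}|\ge(1+\eta v_k)|u_k|\ge e^{\eta\rho_j/3}|u_k|.
$$
Now (9) yields $h\eta\rho_j\le3\ell$.

If $h=N-j$, this gives $\rho_j\le6\ell/T$. Otherwise the Cauchy–Schwarz inequality and (10) give
$$
\frac{\rho_j^2}4\le h\sum_{k=j}^{j+h-1}\Gamma_k^2\le h\eta M\bigl(1+\tfrac92h\eta\rho_j\bigr)a_j^*\le\frac{3\ell}{\rho_j}\cdot14\ell M a_j^* .
$$
This proves (11).

**Step 5: Summation.** Let $B=\|W\|_*$, $m=N/2$ and $Q=\eta\sum_{k<m}(R_k-R_N)\ge0$. Convexity gives $\langle G_k,W_k\rangle\le\mathcal R(W)-R_k+B\rho_k$. We insert this into
$$
|Z_{k+1}|^2-|Z_k|^2=4\eta\langle G_k,W_k\rangle+\eta^2a_k
$$
and sum over $k<m$. As $\eta^2\sum_k a_k\le\alpha\le|Z_0|^2$, we get
$$
|Z_m|^2+4Q+2T\bigl(R_N-\mathcal R(W)\bigr)\le2|Z_0|^2+4B\eta\sum_{k<m}\rho_k.\tag{12}
$$
For $i<m$, (8) and the monotonicity of $R_k$ imply
$$
\eta\sum_{i\le k<N}a_k\le2(R_i-R_N)\le\frac{2Q}{\eta(i+1)}.
$$
Apply (5) to the sets $\{i,\dots,2i\}\cap[0,m)$ with $i=2^r-1$. This gives
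$$
\eta\sum_{k<m}(a_k^*)^{1/3}\le\frac32\sum_{2^r\le m}(2^{r+1}\eta Q)^{1/3}\le7.3\,(TQ)^{1/3}.
$$
By (11) and Young's inequality,
$$
4B\eta\sum_{k<m}\rho_k\le12\ell B+162\,(\ell^2MB^3T)^{1/3}Q^{1/3}\le12\ell B+2Q+600\,\ell\sqrt{MB^3T}.
$$
Finally, $|Z_N-Z_m|^2\le2m\eta(R_m-R_N)\le2Q$, and so
$$
\|W_N\|_*\le\tfrac12|Z_N|^2\le|Z_m|^2+2Q.
$$
Inserting the last two displays into (12) and dividing by $2T$ proves (6).

The vector field in (3) is locally Lipschitz and the iterates are bounded by (8). Hence they converge to the gradient flow as $\eta\to0$, which proves the last assertion. ∎

### 5.2. Proofs for Section 3 – Theorem 3

We prescribe a trajectory and then construct an objective that produces it. If $Z_0Z_0^\top=aI$, then the flow preserves the identity $ZZ^\top\Sigma ZZ^\top=a^2\Sigma$. Its diagonal blocks determine $UU^\top$ and $VV^\top$ in terms of $W$. The flow thus becomes $W(0)=0$ and
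$$
\dot W=\mathcal M_a(W)G:=(WW^\top+a^2I)^{1/2}G+G(W^\top W+a^2I)^{1/2},\qquad G=-\nabla\mathcal R(W).\tag{13}
$$
We call $G$ the force. Equation (13) respects block-diagonal structure. A scalar block with force $g$ has the value $a\sinh(2\int_0^tg)$.

**A periodic orbit with non-zero mean force.** Let $a=1$, and write a $2\times1$ block as $w=\sinh z\,(\cos\varphi,\sin\varphi)^\top$. The operator $\mathcal M_1(w)$ has radial eigenvalue $2\cosh z$ and tangential eigenvalue $1+\cosh z$. Along a path, the first coordinate of the force therefore satisfies
$$
g_1\,dt=\tfrac12\cos\varphi\,dz-\sin\varphi\tanh(z/2)\,d\varphi .
$$
The exterior derivative of this form is $\frac12\sin\varphi\tanh^2(z/2)\,dz\wedge d\varphi$. Hence its integral $\kappa$ over the positively oriented unit circle centered at $(0,1)$ is positive.

Choose a smooth $1$-periodic parametrization $\gamma$ of this circle with $\gamma(0)=0$ and $\dot\gamma(0)=\kappa e_1$. Its force $g$ satisfies $g(0)=\frac\kappa2e_1$ and $\int_0^1g_1=\kappa$. For general $a$, the same force produces the path $a\gamma$.

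**The trajectory.** Let $K$ be a large integer, $J=\lceil2\kappa^{-1}\log K\rceil$ and $a=1/\sinh(\kappa J)\asymp K^{-2}$. Let $\psi$ equal $1$ on $(-\infty,J]$, decrease linearly to $0$ on $[J,J+3]$, and vanish afterwards. We define block-diagonal $W(t)$ and $G(t)$ for $0\le t\le K$.

For each $k=0,\dots,K$ there is a *cell*, consisting of a $2\times1$ block and a scalar block. Put $e=e_1\oplus1$.

- For $t\le k$, the force on cell $k$ is $G_k(t)=g(t)\oplus(\kappa-g_1(t))$. The cell moves periodically with speed $O(a)$. At integer times it is at $0$ and has force $\frac\kappa2e$.
- For $t\ge k$, the force is $G_k(t)=\frac\kappa2\psi(t-k)e$. The position is $\zeta(t-k)e$, where $\zeta(\theta)=a\sinh(\kappa\int_0^\theta\psi)\le C$.

In both regimes $\langle G_k(t),e\rangle=\kappa\psi(t-k)$. We add $\lceil J^3/a\rceil$ scalar blocks, each with force $\chi(t)=J^{-1}(1-t/(3J))_+$.

Write $\varrho(t,u)=\min\{|t-u|,1\}$. We claim that
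$$
\operatorname{sign}(u-t)\,\langle G(t)-G(u),\dot W(u)\rangle\ge c\varrho(t,u),\qquad t,u\in[0,K].\tag{14}
$$
The cells with $k>u$ contribute $O(Ka\varrho)=o(\varrho)$ in total. A cell with $k\le u$ contributes $\kappa|\psi(t-k)-\psi(u-k)|\dot\zeta(u-k)\ge0$. The added blocks also contribute a non-negative amount.

If $u\ge J+1$, some cell has $u-k\in[J+1,J+2]$, and it contributes at least $\kappa^2\varrho/9$. If $u\le J+1$, the velocities of the added blocks sum to at least $\frac23J^2$, while $|\chi(t)-\chi(u)|\ge\varrho/(3J^2)$. This proves (14).

**The objective.** Put $r(t)=\int_t^K\langle G,\dot W\rangle\ge0$ and $l_t(W)=r(t)-\langle G(t),W-W(t)\rangle$. Integrating (14) gives
$$
r(u)-l_t(W(u))\ge c\varrho(t,u)^2.\tag{15}
$$
On each interval between consecutive integers, $G(t)$ is a combination of at most eight fixed matrices of operator norm at most one, with bounded Lipschitz coefficients. Let $E_i$ run through these $O(K)$ matrices, and define
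$$
\|W\|_\#=\Bigl(\sum_i|\langle E_i,W\rangle|^b\Bigr)^{1/b},\qquad b=\log K.
$$
Then $\|W\|_\#\le C\|W\|_*$ and
$$
|\langle G(t),W\rangle|\le C\|W\|_\#,\qquad |\langle G(t)-G(u),W\rangle|\le C\varrho(t,u)\|W\|_\# .
$$
With (15) and Young's inequality, we obtain a constant $C_1$ such that
$$
l_t(W)\le\Psi(W):=\min_{0\le u\le K}\bigl(l_u(W)+C_1\|W-W(u)\|_\#^2\bigr)
$$
for all $t$ and $W$. Moreover, $\Psi\ge-C$.

Following the extension formula of [3], let $\mathcal R_1$ be the convex envelope of $\Psi$. For $b\ge2$ one has $\|x+y\|_b^2+\|x-y\|_b^2\le2\|x\|_b^2+2(b-1)\|y\|_b^2$, see [4]. Hence
$$
\Psi(W+W')+\Psi(W-W')-2\Psi(W)\le C\log K\,\|W'\|_*^2 .
$$
This bound passes to $\mathcal R_1$, as one sees by shifting all points of a convex combination by $\pm W'$. Since $\mathcal R_1$ is convex, it is therefore $O(\log K)$-smooth. From
$$
l_t\le\mathcal R_1\le l_t+C_1\|\cdot-W(t)\|_\#^2
$$
we read off $\mathcal R_1(W(t))=r(t)$ and $-\nabla\mathcal R_1(W(t))=G(t)$. By uniqueness for (13), $W(t)$ is the flow of $\mathcal R_1$. The construction gives
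$$
r(0)\le CK,\qquad r(K/2)\ge cK,\qquad \|W(K)\|_*\le CK.
$$

**Large norm and rescaling.** Put $x=K^2/\log^2K$ and $\sigma=K^{-1}\operatorname{arsinh}(x/a)=O(K^{-1}\log K)$. Add one more scalar block $w$. Give it a convex $1$-smooth objective $\phi\ge0$ with $\phi'=-\sigma$ on $[0,x]$ and $\phi(0)\le\sigma x+1$. Then $w(K/2)=x$.

At time $K/2$, the objective $\mathcal R_1+\phi$ exceeds its value at $W(K)\oplus0$ by $r(K/2)-\sigma x\ge cK$. The nuclear norm at that time is at least $x$.

Add a constant to make the objective non-negative, and call the result $\mathcal R_2$. For $B=CK$ and $M=C\log K$, put $\mathcal R(W)=\mathcal R_2(BW)/(MB^2)$. The assertion follows with $\alpha=a/B$, $W^\circ=(W(K)\oplus0)/B$ and $T=MBK/2\asymp K^2\log K$. ∎

### 5.3. Proofs for Section 4 – Theorem 4

By (L), $\mathcal R_{L,D}$ is convex and $1$-smooth, and $L(y,t)\le(1+|t|)^2$. Since $\|W_0\|_*\le\frac12$, we have $\mathcal R_{L,D}(W_0)\le\frac94$ and $X\le11T$. Thus Theorem 1 applies with $\ell\le C\log(dn)$, and (8) gives $\|W_N\|_*\le6T$.

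For independent random signs $\epsilon_i$, we have $\mathbb E\|\frac1n\sum_i\epsilon_iA_i\|\le\sqrt{2\log d/n}$, see [20, Theorem 4.1.1]. On the nuclear-norm ball of radius $r\ge1$, the loss $\bar L$ is bounded by $3r$. By symmetrization, contraction and McDiarmid's inequality [5], with probability at least $1-e^{-\tau}/n$,
$$
\sup_{\|W'\|_*\le r}\bigl(\mathcal R_{\bar L,\mathrm P}(W')-\mathcal R_{\bar L,D}(W')\bigr)\le Cr\sqrt{\frac{\log(dn)+\tau}n}.
$$
Take a union bound over the at most $n$ relevant dyadic radii, and use $\bar L\le L$. If the constant $c$ in the bound on $T$ is small enough, then with probability at least $1-e^{-\tau}$,
$$
\mathcal R_{\bar L,\mathrm P}(W_N)\le\mathcal R_{L,D}(W_N)+\frac{1+\|W_N\|_*}{2T}.
$$
By Hoeffding's inequality, $\mathcal R_{L,D}(W)\le\mathcal R_{L,\mathrm P}(W)+(1+\|W\|_*)^2/T$ with probability at least $1-e^{-\tau}$. Combining both estimates with (6) completes the proof. ∎

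### 5.4. Proofs for Section 4 – Theorem 5

Throughout, $K$ is a large integer, the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $K\to\infty$. Put $S=2K$ and $H=K^8$. For $k=1,\dots,K$ define the affine maps
$$
\Theta_k(s,q)=\begin{pmatrix}1&s-k-2\\ s-k-2&\ q-(4k+5)s+2k^2+5k+6\end{pmatrix}.
$$
Then $\det\Theta_k=q-\phi_k(s)$, where $\phi_k(s)=2s^2-2-(s-k)(s-k-1)$. With $\phi_0=0$ we have
$$
\phi_1-\phi_0=(s-1)(s+4),\qquad \phi_k-\phi_{k-1}=2(s-k)\quad(k\ge2).\tag{16}
$$

Consider symmetric matrices whose diagonal blocks are $2\times2$ matrices $W_1,\dots,W_K$ and scalars $Hs,\ Hq,\ m_1,\dots,m_J$. Let $F_1=e_1e_1^\top$, $F_2=e_2e_2^\top$ and $F_3=(e_1e_2^\top+e_2e_1^\top)/\sqrt2$. We study the objective
$$
\mathcal R=E+\frac\mu{2J}\sum_{i=1}^Jr_i^2,\qquad
E=\frac12\sum_{k,l}\omega_{kl}\langle F_l,W_k-\Theta_k(s,q)\rangle^2,\qquad r_i=S-s-m_i.\tag{17}
$$

**Proposition 6.** *Let $1\le J\le2^{K/4}$, $|\omega_{kl}-1|\le K^{-3}$ and $\frac12\le K^{20}\mu\le2$. For every initialization of scale $\alpha\le1$, the flow (4) on (17) satisfies $s(t)\le K$ for all $t$, and $\mathcal R\to0$.*

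The mechanism is as follows. The term $E$ keeps $W_k$ close to $\Theta_k(s,q)$, while the second term pulls $s$ weakly to the right. The point $(s,q)$ slides along the graph of $\max_k\phi_k$, on which one block is nearly singular. To pass the corner $s=j$, block $j-1$ must regain full rank. Meanwhile $\log\det W_j$ falls more than twice as fast as $\log\det W_{j-1}$ rises. The waiting times therefore grow geometrically, and the variables $m_i$ fit the data first.

**The equations.** The gradient of (17) is block diagonal, so the diagonal blocks evolve autonomously and stay positive definite. Bars denote averages over $i$. Put
$$
G_k=-\nabla_{W_k}E,\qquad \lambda_k=(G_k)_{22},\qquad f=\mu\bar r,
$$
$$
\lambda_0=-\sum_{k\ge1}\lambda_k,\qquad g=f-\sum_{k\ge1}\bigl(2(G_k)_{12}-(4k+5)\lambda_k\bigr).
$$
Then
$$
\dot W_k=G_kW_k+W_kG_k,\qquad H\dot q=2q\lambda_0,\qquad H\dot s=2sg,\qquad J\dot m_i=2\mu m_ir_i .
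$$
In particular, $0<m_i\le S$, and $|f|\le\mu S$ as long as $s\le S$. We also have $E\le\sum_k|G_k|^2\le3E$ and $|W_k-\Theta_k|\le2\sqrt E$. Define
$$
\Delta=2\sum_{k\ge1}\operatorname{tr}(G_kW_kG_k)+\frac{2q\lambda_0^2}H+\frac{2sg^2}H,\qquad\delta=\sqrt{H\Delta}.
$$
Differentiation and Young's inequality give
$$
\dot E=-\Delta+f\dot s\le-\frac\Delta2+\frac{sf^2}H.\tag{18}
$$
Finally, with $\log_+=\max\{\log,0\}$, let
$$
\Lambda_k=\frac12\log_+\frac1{4\det W_k}\quad(k\ge1),\qquad
\Lambda_0=\frac H2\log_+\frac1{4q},\qquad
\mathcal L=\sum_{k=0}^K2^{-k}\Lambda_k-\frac H4\log_+\frac1{4s}.
$$
These functions are locally Lipschitz in $t$. Statements about their derivatives are meant almost everywhere.

**Lemma 7.** *Suppose that $s\le K$ and $E\le K^6\mu^2$, and let $j$ be an integer nearest to $s$. Then:*

*a) $\Lambda_k=0$ for $k\notin\{j-1,j\}$.*

*b) $E\le C(f^2+K^2\delta^2)$.*

*c) If $f\ge0$, then $\dot{\mathcal L}\ge2^{-j}\bigl(f/14-C(j+1)\delta\bigr)$.*

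*Proof.* Write $W_k=a_ku_ku_k^\top+h_ke_2e_2^\top$ with $u_k=(1,v_k)^\top$. Since $|W_k-\Theta_k|=O(K^{-17})$,
$$
a_k=1+o(1),\qquad v_k=s-k-2+o(1),\qquad 0<h_k=q-\phi_k(s)+o(1).
$$
Put $h_0=q$ and $v_0=0$. The definition of $\Delta$ gives
$$
|G_ku_k|^2\le\Delta,\qquad 2h_k\lambda_k^2\le\Delta\quad(k\ge1),\qquad 2h_0\lambda_0^2\le\delta^2,\qquad 2sg^2\le\delta^2.\tag{19}
$$
The first of these bounds implies
$$
(G_k)_{12}=-v_k\lambda_k+O(\sqrt\Delta),\qquad (G_k)_{11}=v_k^2\lambda_k+O(K\sqrt\Delta).\tag{20}
$$
Let $\pi_0=0$ and $\pi_k=2v_k+4k+5=2s+2k+1+o(1)$ for $k\ge1$. Then
$$
\sum_{k\ge0}\lambda_k=0,\qquad g=f+\sum_{k\ge0}\pi_k\lambda_k+O(K\sqrt\Delta).\tag{21}
$$

First let $j=0$. By (16), $h_k\ge2$ for all $k\ge1$, which gives a). By (19)–(21), we have $|G_k|=O(K^2\sqrt\Delta)$, $\lambda_0=O(\delta)$ and $g=f+O(\delta)$. This gives b). The last term of $\mathcal L$ has derivative $g/2$ if $s<\frac14$. Otherwise its derivative is $0$ and $g=O(\delta)$. Thus $\dot{\mathcal L}=f/2+O(\delta)$, which gives c).

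Now let $j\ge1$, so that $g=O(\delta)$. By (16), every $k\notin\{j-1,j\}$ satisfies $\phi_k(s)\le\max\{\phi_{j-1}(s),\phi_j(s)\}-1$. Hence $h_k\ge\frac12$ for these $k$, which gives a). Using (19) for these $k$, we reduce (21) to
$$
\lambda_{j-1}+\lambda_j=O(\delta),\qquad f+\pi_{j-1}\lambda_{j-1}+\pi_j\lambda_j=O(\delta).
$$
Here $\pi_j=O(j)$ and $\pi:=\pi_j-\pi_{j-1}\in[1,7]$. Therefore
$$
\lambda_{j-1}=f/\pi+O(j\delta),\qquad\lambda_j=-f/\pi+O(j\delta).
$$
Together with (19) and (20), this gives b).

For $k\ge1$ we have $\frac{d}{dt}\log\det W_k=2\operatorname{tr}G_k$. It follows that
$$
\dot\Lambda_k=-(1+v_k^2)\lambda_k+O(\delta),\qquad k\in\{j-1,j\}.
$$
Indeed, if $\Lambda_k>0$, this is (20) or the equation for $q$. If $\Lambda_k=0$, then $h_k\ge\frac15$, and $\lambda_k=O(\delta)$ by (19). Consequently,
$$
\dot{\mathcal L}=2^{-j}\Bigl(\frac f\pi\bigl[(1+v_j^2)-2(1+v_{j-1}^2)\bigr]+O(j\delta)\Bigr).
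$$
With $x=s-j\in[-\frac12,\frac12]$, the square bracket equals $1-x^2+o(1)$ if $j\ge2$, and $(2-x)^2-1+o(1)$ if $j=1$. In both cases it is at least $\frac12$. This gives c). ∎

*Proof of Proposition 6.* Put $\ell=\log(H/\alpha)\ge8\log K$ and $t_0=K\ell$.

**Step 1: The blocks settle while $s$ and $q$ stay small.** We have $\mathcal R\le CK^5$ initially, and hence at all times. Thus $|g|+|\lambda_0|=O(K^{9/2})$. On $[0,t_0]$, the quantities $\log s$ and $\log q$ therefore change by at most $\ell/K^2$. So
$$
0.99\,\ell\le\log(1/s),\ \log(1/q)\le1.01\,\ell\qquad\text{on }[0,t_0].\tag{22}
$$
In particular, $s,q\le K^{-7}$ there. On the same interval,
$$
\alpha\le m_i\le1.01\,\alpha e^{2\mu St_0}\le1.01\,\alpha(H/\alpha)^{1/K}\le2.
$$

The least eigenvalue of $\Theta_k(0,0)$ is at least its determinant divided by its trace, that is, $(k^2+k+2)/(2k^2+5k+7)\ge\frac27$. Moreover, $G_k=\Theta_k(0,0)-W_k+o(1)$ on $[0,t_0]$. The least eigenvalue $\sigma$ of $W_k$ therefore satisfies $\dot\sigma\ge2\sigma(\frac14-\sigma)$, and so $\sigma\ge\frac18$ on $[4\ell,t_0]$.

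On this interval $\Delta\ge E/4$, and (18) gives $\dot E\le-E/8+\mu^2/16$. Hence $E(t_0)\le\mu^2$.

After $t_0$, the bound $E\le K^6\mu^2$ persists as long as $s\le K$. Indeed, if $E=K^6\mu^2$, then Lemma 7 b) gives $H\Delta\ge cK^4\mu^2$. Since $sf^2\le4K^3\mu^2$, (18) then gives $\dot E<0$.

**Step 2: The variable $s$ advances logarithmically.** Let $t_1$ be the first time after $t_0$ at which $s=K/2$ or $\min_ir_i=1$. On $[t_0,t_1]$ we have $\bar r\ge1$ and $\frac d{dt}\log m_i\ge2\mu/J$. Since $\alpha\le m_i\le S\le H$,
$$
\mu(t_1-t_0)\le J\ell/2.\tag{23}
$$

To integrate Lemma 7 c), we compare $s$ with a monotone quantity. Put
$$
\varrho=(\bar r^2+2E/\mu)^{1/2},\qquad \theta(t)=\int_{t_0}^t\frac{\Delta}{\mu\varrho}.
$$
Then $0\le\varrho-\bar r\le K^6\mu$. By (18), $\mu\varrho\dot\varrho=-\Delta-f\dot{\bar m}$, that is,
$$
\dot\theta=-\dot\varrho-(\bar r/\varrho)\,\dot{\bar m}.
$$
As $\bar m$ is increasing and bounded by $S$, integration gives $\theta=s+o(1)$. Thus $|\theta-j|\le1$. By Lemma 7 c) and Young's inequality,
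$$
\dot{\mathcal L}\ge-C2^{-j}(j+1)^2\frac{H\Delta}f\ge-CH2^{-\theta}(\theta+2)^2\dot\theta .
$$
The right-hand side has integral at least $-CH$. By (22), $\mathcal L(t_0)\ge H(0.24\,\ell-1)$. Hence
$$
\mathcal L\ge H\ell/5\qquad\text{on }[t_0,t_1].
$$

On the other hand, $\sum_k\Lambda_k(t_0)\le H\ell$ and $\sum_k|\dot\Lambda_k|\le CK\sqrt E\le H\mu$. Lemma 7 a) therefore gives
$$
\frac{H\ell}5\le\mathcal L\le2^{3/2-s}\sum_k\Lambda_k\le2^{3/2-s}H\bigl(\ell+\mu(t-t_0)\bigr).
$$
With (23), this yields $2^s\le15(1+J/2)$, and so $s\le K/4+5$ on $[t_0,t_1]$. It follows that $\min_ir_i(t_1)=1$.

**Step 3: The flow stops.** From $J\frac d{dt}\log(m_i/m_{i'})=-2\mu(m_i-m_{i'})$ we see that all ratios $m_i/m_{i'}$ remain at most $1.01$. Hence $1\le r_i(t_1)\le1+K/50$. The non-increasing function $\xi=(2\mathcal R/\mu)^{1/2}$ thus satisfies $\xi(t_1)\le2+K/50$.

Consider times $t\ge t_1$ up to which $s\le K$. Then $\bar m\ge K-\xi$, so that $m_i\ge K/2$ for all $i$. This gives the first of the bounds
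$$
-\dot{\mathcal R}\ge\Delta+\frac{\mu^2K}J\,\overline{r^2},\qquad \mathcal R\le\mu\,\overline{r^2}+CK^{10}\Delta,
$$
and Lemma 7 b) gives the second. Since $\mu K^{11}=o(1)$, we conclude that $\dot{\mathcal R}\le-(\mu K/J)\mathcal R$.

Moreover, $|\dot{\bar m}|\le4(\mu K/J)\xi$. So $\bar m$ changes by at most $8\xi(t_1)$ after $t_1$. As $s=S-\bar m-\bar r$ and $|\bar r|\le\xi$, we obtain
$$
s\le s(t_1)+10\,\xi(t_1)\le K/4+K/5+25<K.
$$
Thus $s$ never reaches $K$, and $\mathcal R\to0$. ∎

*Proof of Theorem 5.* Let $K=\lceil4\log_2n\rceil$. We use matrices with diagonal blocks $W_1,\dots,W_K$, $Hs$, $Hq$, and $2n^3$ further scalars $m_i,m_i'$. An example has one of $3K+2$ equally likely types. We specify each type by its residual $\langle A,W\rangle-y$:

- $\langle F_l,W_k-\Theta_k(s,q)\rangle$, with one type for each pair $(k,l)$;
- $K^{-10}(s+m_i-S)$, with $i$ uniform on $\{1,\dots,n^3\}$;
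- $m_i'$, with $i$ uniform on $\{1,\dots,n^3\}$.

Each $A$ is symmetric and block diagonal, with $\|A\|\le1$. All residuals vanish for
$$
s=S,\qquad q=2S^2,\qquad W_k=\Theta_k(S,2S^2),\qquad m_i=m_i'=0.
$$
The blocks $\Theta_k(S,2S^2)$ are positive definite, since their determinants are $2+(S-k)(S-k-1)$. Stacking their square roots with the rows $(\sqrt{Hs},0)$, $(\sqrt{Hq},0)$ and zero rows gives $U^*\in\mathbb R^{d\times2}$. The matrix $W^*=U^*U^{*\top}$ has rank two, fits all labels, and has trace at most $K^{11}$.

Chernoff's inequality and a union bound show the following with probability at least $1-1/n$. Each type occurs $\frac n{3K+2}(1\pm K^{-3})$ times, and no $m_i$ or $m_i'$ occurs twice. On this event, $(3K+2)\mathcal R_{L,D}$ is the sum of two parts. The first has the form (17), with $J\le n\le2^{K/4}$ and parameters as in Proposition 6. The second consists of decoupled multiples of $(m_i')^2$, which tend to zero along the flow. Diagonal entries that do not occur in the sample keep their initial values.

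If $\alpha\le1$, then $s\le K$ at all times by Proposition 6. Every example with an unseen $m_i$ then has a residual of modulus at least $K^{-10}(K-2)$. If $\alpha>1$, every example with an unseen $m_i'$ has a residual of at least $1$. In both cases these examples have probability at least $c/K$. Hence the risk is at least $cK^{-19}$ at all times.

For $\alpha\le1$, Proposition 6 also gives $\mathcal R_{L,D}\to0$ and $\liminf m_i\ge S-K=K$ for the $J$ observed indices. Thus $\liminf\operatorname{tr}W_t\ge JK\ge n/4$.

Finally, multiply $W^*$ and all labels by $K^{-11}$. This multiplies trajectories and initialization scales by $K^{-11}$ and rescales time. The risk is then at least $cK^{-41}\ge(\log n)^{-42}$. Clipping at $\pm1$ does not reduce the residuals above below their stated lower bounds. Since $K^{-11}/4\ge(\log n)^{-12}$ for large $n$, both assertions follow. ∎
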